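# SHARP CONTROL CONDITIONS FOR VISCOSITY ITERATIONS FOR EQUILIBRIUM AND FIXED POINT PROBLEMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity iteration which composes the resolvent $S_{r_n}$ of a monotone bifunction with a nonexpansive mapping in a Hilbert space, assuming that a common solution exists. Under the classical conditions on the anchoring coefficients $\alpha_n$, it converges strongly whenever $\alpha_n=o(r_n^2)$, with no averaging and no hypothesis on the variation of $r_n$. For general $\alpha_n$ and no averaging there is an exact threshold. Given a nonincreasing sequence $(\varepsilon_n)$, the coefficients admissible for Halpern's iteration remain admissible for all $r_n$ bounded away from zero with $|r_{n+1}-r_n|\le\varepsilon_n$ if and only if $\varepsilon_n=O(n^{-1/2})$. The obstruction above this threshold does not occur in finite dimension. When the resolvents are replaced by arbitrary firmly nonexpansive mappings satisfying a demiclosedness condition, we characterize completely the coefficients admissible for the unaveraged iteration.

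**Key Words and Phrases:** equilibrium problem, nonexpansive mappings, viscosity approximation, control conditions, nonlinear ergodic theory.

**Mathematics Subject Classification:** 47H09, 47H10, 47H25, 47J25.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $T:H\to H$ be nonexpansive, and let $G:C\times C\to\mathbb R$ be a monotone bifunction with equilibrium set
$$EP(G)=\{x\in C: G(x,y)\ge0\ \ \forall y\in C\}.$$
We always assume that $F=Fix(T)\cap EP(G)$ is nonempty.

Fix a $\theta$-contraction $f$, a bounded self-adjoint operator $A$ with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$, and $\gamma>0$ with $\gamma\theta<\bar\gamma$. The point to be approximated is the unique $z\in F$ such that
$$\langle (A-\gamma f)z,x-z\rangle\ge0\qquad\forall x\in F. \tag{1.1}$$

The model for the methods considered here is Halpern's iteration [12],
$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n .$$
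It cannot converge to $P_{Fix(T)}u$ for all data unless

(A1) $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

It does converge if in addition $\sum|\alpha_{n+1}-\alpha_n|<\infty$ (Wittmann [20]) or $\alpha_{n+1}/\alpha_n\to1$ (Xu [21]). Moudafi [14] and Marino and Xu [13] brought in $f$ and $A$.

With $S_r$ denoting the resolvent of $G$, consider
$$\begin{cases}u_n=S_{r_n}x_n,\\ y_n=\beta_nx_n+(1-\beta_n)Tu_n,\\ x_{n+1}=\alpha_n\gamma f(x_n)+(\mathrm{Id}-\alpha_nA)y_n.\end{cases} \tag{1.2}$$
For $\beta_n=0$ this is the method of S. Takahashi and W. Takahashi [18] and of Plubtieng and Punpaeng [15]. They assumed (A1), Wittmann's condition, $\liminf r_n>0$ and $\sum|r_{n+1}-r_n|<\infty$.

Cianciaruso, Marino and Muglia [7] introduced the coefficients $\beta_n$ in order to weaken these hypotheses. They showed that (A1), $\liminf r_n>0$ and $|r_{n+1}-r_n|\to0$ suffice when $\beta_n$ stays away from $0$ and $1$. Such averaging places the method within the later theory of strongly nonexpansive mappings and sequences [16, 1].

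Recently Sulaver [17] treated $\beta_n=0$ with $\alpha_n=o(r_n^2)$ and showed that the exponent $2$ is optimal. There $T$ has to be strongly quasi-nonexpansive, which excludes, for instance, rotations and reflections.

We ask which control conditions (1.2) really needs when $T$ is merely nonexpansive. One is forced by the plane. Take $H=\mathbb C$, $G=0$, $A=\mathrm{Id}$, $\gamma f\equiv1$, $x_0=0$, and let $T$ be multiplication by $\zeta$, where $|\zeta|=1$. Then $x_n=P_n(\zeta)$, where
$$P_0=0,\qquad P_{n+1}=\alpha_n+(1-\alpha_n)\psi_nP_n,\qquad \psi_n(\zeta)=\beta_n+(1-\beta_n)\zeta .$$
Convergence for all data therefore requires

(P) $P_n(\zeta)\to0$ whenever $|\zeta|=1$, $\zeta\ne1$.

Our subject is what the equilibrium step adds to (P). Assuming (A1) and $0\le\beta_n\le b<1$, we prove the following.

1. Under Wittmann's or Xu's condition, (1.2) converges strongly as soon as $\alpha_n=o(r_n^2)$. Nothing is assumed on the variation of $r_n$ or $\beta_n$ (Corollary 3.5).

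2. Let $\beta_n=0$, and let $(\varepsilon_n)$ be positive and nonincreasing. Condition (P) guarantees convergence for all $(r_n)$ with $\inf r_n>0$ and $|r_{n+1}-r_n|\le\varepsilon_n$ if and only if $\varepsilon_n=O(n^{-1/2})$ (Theorem 4.4). Above this threshold there are parameters which work in every finite-dimensional space but fail in $\ell_2$.

3. Let $\beta_n=0$, and replace $(S_{r_n})$ by any sequence of firmly nonexpansive mappings satisfying the demiclosedness condition (Z) of Section 4. Convergence for all data is then equivalent to (P) together with one further condition: the $\alpha_n$ must not concentrate on sets whose reciprocal gaps have bounded sum (Theorem 4.6).

The convergence proof combines the averaging argument of Baillon's ergodic theorem [2] with the spectral treatment of weighted means known for linear operators [4]. The counterexamples are built around a weakly null orbit which moves more and more slowly. Such orbits go back to Genel and Lindenstrauss [11]; see also [3].

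## 2. Preliminary results

The bifunction satisfies the usual conditions:

(E1) $G(x,x)=0$;

(E2) $G(x,y)+G(y,x)\le0$;

(E3) $\limsup_{t\downarrow0}G(tv+(1-t)x,y)\le G(x,y)$;

(E4) $G(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([5, 8, 7])**.** *For $r>0$ and $x\in H$ there is exactly one point $u=S_rx\in C$ with*
$$G(u,y)+\tfrac1r\langle y-u,u-x\rangle\ge0\qquad\forall y\in C.$$
*The mapping $S_r$ is firmly nonexpansive, and $Fix(S_r)=EP(G)$ is closed and convex. A point $v\in C$ belongs to $EP(G)$ if $G(y,v)\le0$ for all $y\in C$. Moreover,*
$$\|S_rx-S_sy\|\le\|x-y\|+\frac{|r-s|}{\max\{r,s\}}\big(\|x-S_rx\|+\|y-S_sy\|\big). \tag{2.1}$$

Inequality (2.1) is [7, Lemma 2.6], applied with the larger parameter in the denominator; its proof is valid for any $C$. The quotient in (2.1) equals $1-e^{-|\log r-\log s|}$, so it satisfies the triangle inequality.

From now on $\alpha_n\in[0,1[$ satisfies (A1). We write $\alpha(D)=\sum_{n\in D}\alpha_n$, and similarly for other sequences. A *window* is a finite interval $I\subset\mathbb N$ with $\alpha(I)\le2$. Limits indexed by $I$ are taken over windows, as $\min I\to\infty$.

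A *regular majorant* is a null sequence $\bar\alpha_n\ge\alpha_n$ such that
$$\lim_I\sum_{n\in I}|\bar\alpha_{n+1}-\bar\alpha_n|=0 .$$
One can always take $\bar\alpha_n=\sup_{k\ge n}\alpha_k$. Under Wittmann's or Xu's condition one can take $\bar\alpha_n=\alpha_n$.

A set $D\subset\mathbb N$ is *negligible* if $\lim_I\alpha(I\cap(D+s))=0$ for every $s\in\mathbb Z$. Finite unions and translates of negligible sets are negligible. A sequence $(t_n)$ is *essentially null* if $\{n:|t_n|>\varepsilon\}$ is negligible for every $\varepsilon>0$. If such a sequence is bounded, then $\lim_I\sum_{k\in I}\alpha_kt_{k+s}=0$ for every $s$.

**Lemma 2.2.** *Let $(\bar\alpha_n)$ be a regular majorant. If $\lim_I\bar\alpha(I\cap D)=0$, then $D$ is negligible. In particular, a nonnegative sequence whose sums over windows are bounded is essentially null.*

*Proof.* Comparing $\bar\alpha_k$ with $\bar\alpha_{k-s}$ gives
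$$\alpha(I\cap(D+s))\le\bar\alpha(I\cap D)+|s|\Big(\max_{n\in I}\bar\alpha_n+\sum_{n\in I}|\bar\alpha_{n+1}-\bar\alpha_n|\Big).$$
For the second assertion, $\{n:t_n>\varepsilon\}$ has boundedly many points in each window. □

**Lemma 2.3.** *Let $c>0$, and let $(a_n)$ be a bounded real sequence with $a_{n+1}\le(1-c\alpha_n)a_n+t_n$ for large $n$. If $\limsup_I\sum_{n\in I}t_n\le0$, then $\limsup a_n\le0$.*

*Proof.* For large $l$, choose a window $[i,l]$ with $\alpha([i,l])\ge1$; then $i\to\infty$ as $l\to\infty$. With $\pi_k=\prod_{n=k+1}^l(1-c\alpha_n)$,
$$a_{l+1}\le e^{-c}(a_i)_++\sum_{k=i}^l\pi_kt_k .$$
Since $\pi_k$ increases to $\pi_l=1$, the last sum is a convex combination of sums of $t_k$ over windows $[i',l]$ with $i'\ge i$. Hence $\limsup(a_n)_+\le e^{-c}\limsup(a_n)_+$. □

Put $\Pi_{k,l}=\psi_{k+1}\cdots\psi_l$, with $\Pi_{l,l}=1$.

**Lemma 2.4.** *If (P) holds, then for $|\zeta|=1$, $\zeta\neq1$,*
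$$\lim_{I=[i,l]}\ \sum_{k=i}^l\alpha_k\Pi_{k,l}(\zeta)=0. \tag{2.2}$$
*If $\beta_n=0$ for all $n$, then (P) holds if and only if $\lim_I\sum_{k\in I}\alpha_k\zeta^k=0$ for all such $\zeta$.*

*Proof.* The recursion gives
$$P_{l+1}=\psi_i\Pi_{i,l}P_i+\sum_{k=i}^l\alpha_k(1-\psi_kP_k)\Pi_{k,l}.$$
So the sum in (2.2) has modulus at most $4\sup_{n\ge i}|P_n(\zeta)|$. If $\beta_n=0$, this modulus is $|\sum_{k\in I}\alpha_k\zeta^k|$.

Conversely, if $\beta_n=0$, the numbers $Q_n=\zeta^{-n}P_n(\zeta)$ satisfy $Q_{n+1}=(1-\alpha_n)Q_n+\alpha_n\zeta^{-n-1}$. Apply Lemma 2.3 to $\pm\operatorname{Re}Q_n$ and $\pm\operatorname{Im}Q_n$. □

## 3. Main convergence result

In this section we consider (1.2) under (A1) and the following hypotheses, where $(\bar\alpha_n)$ is a regular majorant:

(B0) $0\le\beta_n\le b<1$;

(R0) $r_n>0$ and $\bar\alpha_n=o(r_n^2)$.

Condition (R0) holds whenever $\inf r_n>0$. We write
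$$\delta_n=\frac{|r_{n+1}-r_n|}{\max\{r_n,r_{n+1}\}},\qquad e_n=\|x_n-u_n\|,\qquad\rho_n=\|x_n-Tu_n\|,$$
and, for $p\in F$,
$$E_n(p)=\|x_n-p\|^2-\|y_n-p\|^2 .$$
The letter $K$ denotes constants independent of $n$ and of the window.

**Lemma 3.1.** *Let $p\in F$. Then*

(i) *$(x_n)$, $(u_n)$, $(y_n)$ are bounded, and $\|x_{n+1}-y_n\|\le K\alpha_n$;*

(ii) *$E_n(p)\ge(1-b)(e_n^2+\beta_n\rho_n^2)$, and $\sum_{n\in I}E_n(p)\le K$ for every window $I$;*

(iii) *the sequences $e_n$, $e_n/r_n$, $\|x_{n+1}-Tx_n\|$ and $\|x_{n+1}-p\|^2-\|x_n-p\|^2$ are essentially null.*

*Proof.* Put $c=\bar\gamma-\gamma\theta$. For large $n$ we have $\|\mathrm{Id}-\alpha_nA\|\le1-\alpha_n\bar\gamma$ (see [13]). Since $\|y_n-p\|\le\|x_n-p\|$, it follows that
$$\|x_{n+1}-p-\alpha_n(\gamma f(p)-Ap)\|\le(1-c\alpha_n)\|x_n-p\|. \tag{3.1}$$
Induction gives boundedness, and (i) follows.

Next,
$$E_n(p)=(1-\beta_n)\big(\|x_n-p\|^2-\|Tu_n-p\|^2\big)+\beta_n(1-\beta_n)\rho_n^2. \tag{3.2}$$
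By firm nonexpansiveness, the difference in parentheses is at least $e_n^2$. Also
$$E_n(p)\le\|x_n-p\|^2-\|x_{n+1}-p\|^2+K\alpha_n .$$
This proves (ii).

We have $\|x_{n+1}-Tx_n\|\le K\alpha_n+\beta_n\rho_n+e_n$. So (i), (ii) and Lemma 2.2 give (iii), except for $e_n/r_n$. For $D=\{n:e_n>\varepsilon r_n\}$,
$$\bar\alpha(I\cap D)\le\varepsilon^{-2}\max_{n\in I}\frac{\bar\alpha_n}{r_n^2}\sum_{n\in I}e_n^2\to0,$$
and Lemma 2.2 applies again. □

For $h\ge1$ and $\varepsilon>0$, define the *jump set*
$$D_{h,\varepsilon}=\{n:|d_{n+1}-d_n|>\varepsilon\},\qquad d_n=\|x_{n+h}-x_n\| .$$

**Lemma 3.2.** *Fix $h$ and $\varepsilon$, and put $\bar e_n=\sum_{|i|\le h}e_{n+i}$, with $e_k=0$ for $k<0$. For every window $J$,*
$$\#(J\cap D_{h,\varepsilon})\le K\Big(1+\sum_{n\in J}\delta_n\bar e_n\Big),\qquad\sum_{n\in J}\bar e_n^{\,2}\le K. \tag{3.3}$$

*Proof.* The second estimate follows from Lemma 3.1(ii).

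We have
$$\|x_{n+1}-Tu_n\|\le\beta_n\rho_n+K\alpha_n,\qquad\|x_{n+1}-x_n\|\le(1-\beta_n)\rho_n+K\alpha_n .$$
Hence (2.1) yields
$$\rho_{n+1}\le\|x_{n+1}-Tu_n\|+\|u_{n+1}-u_n\|\le\rho_n+K\alpha_n+\delta_n\bar e_n .$$
The total variation of a bounded sequence on an interval is at most twice its upward variation plus a constant. Therefore the bounded sequence
$$\lambda_n=\alpha_n+\delta_n\bar e_n+\beta_n\rho_n^2+|\rho_{n+1}-\rho_n|$$
satisfies $\sum_{n\in J}\lambda_n\le K(1+\sum_{n\in J}\delta_n\bar e_n)$.

Put $\tilde\lambda_n=\lambda_n+\dots+\lambda_{n+h}$. By (2.1),
$$d_{n+1}-d_n\le\beta_n\rho_n+\beta_{n+h}\rho_{n+h}+K\tilde\lambda_n .$$
For either $k=n$ or $k=n+h$, we also have
$$d_{n+1}\le\sum_{i=1}^h(\rho_{n+i}+K\alpha_{n+i})\le h\rho_k+K\tilde\lambda_n .$$
Consequently
$$d_{n+1}^2-d_n^2\le2d_{n+1}(d_{n+1}-d_n)\le K\tilde\lambda_n .$$
So the total variation of $(d_n^2)$ on $J$ is at most $K(1+\sum_{n\in J}\delta_n\bar e_n)$. Each point of the jump set contributes more than $\varepsilon^2$ to it. □

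The next statement takes the place of asymptotic regularity.

**Proposition 3.3.** *Assume (P), and suppose that all jump sets are negligible. Let $I_j$ be windows with $\min I_j\to\infty$ and $\inf_j\alpha(I_j)>0$. Then every weak cluster point of*
$$\frac1{\alpha(I_j)}\sum_{k\in I_j}\alpha_kx_{k+1}$$
*belongs to $F$.*

*Proof.* Write $M_j[t_n]=\alpha(I_j)^{-1}\sum_{k\in I_j}\alpha_kt_{k+1}$. Passing to a subsequence, we may assume that, for all $s,t\ge0$,
$$M_j[x_{n+s}]\rightharpoonup m_s,\qquad M_j[\langle x_{n+s}-z,x_{n+t}-z\rangle]\to\varphi(s,t),$$
where $m_0$ is the given cluster point. For a real polynomial $Q=\sum q_s\zeta^s$, put $m(Q)=\sum q_sm_s$. We call $Q$ *stochastic* if all $q_s\ge0$ and $Q(1)=1$.

*Step 1: a spectral bound.* By polarization, Lemma 3.1(iii) and the hypothesis on jump sets, $\varphi(s+1,t+1)=\varphi(s,t)$. Herglotz's theorem gives a finite positive measure $\sigma$ on the circle with $\varphi(s,t)=\int\zeta^{s-t}\,d\sigma$. Let $\|\cdot\|_\sigma$ denote the $L^2$ norm for the restriction of $\sigma$ to $\{\zeta\ne1\}$.

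If $Q(1)=0$, convexity and weak lower semicontinuity give
$$\|m(Q)\|^2\le\lim_jM_j\Big[\big\|\textstyle\sum_sq_s(x_{n+s}-z)\big\|^2\Big]=\|Q\|_\sigma^2 .$$
The polynomials $C_N=N^{-1}\sum_{s<N}\zeta^s$ satisfy $\|C_N\|_\sigma\to0$. So $m(C_N)$ converges strongly to a point $p$. Applying the bound to $Q-Q(1)C_N$ and letting $N\to\infty$, we obtain
$$\|m(Q)-Q(1)p\|\le\|Q\|_\sigma\qquad\text{for every real polynomial }Q. \tag{3.4}$$

*Step 2: each $m_s$ lies in $EP(G)$.* Fix $y\in C$ and $\varepsilon>0$. By (E2) and the definition of $u_n$,
$$G(y,u_n)\le\|y-u_n\|\,e_n/r_n .$$
Outside a negligible set of indices, $u_n$ thus belongs to the closed convex set $\{v\in C:G(y,v)\le\varepsilon\}$. Since $(e_n)$ is essentially null, $m_s$ is a weak limit of convex combinations of such points. So $m_s\in C$ and $G(y,m_s)\le0$. By Lemma 2.1, $m_s\in EP(G)$.

It follows that $p\in EP(G)$, and that $m(Q)\in EP(G)$ for every stochastic $Q$.

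*Step 3: $p\in F$.* For fixed $v\in H$,
$$\|x_{n+1}-Tv\|^2\le\|x_n-v\|^2+t_n$$
with $(t_n)$ bounded and essentially null. Expand the squares about any $w\in F$, average, and use Lemma 3.1(iii). For stochastic $Q$ this gives
$$2\langle v-w,m(Q)-w\rangle-\|v-w\|^2\le2\langle Tv-w,m(\zeta Q)-w\rangle-\|Tv-w\|^2. \tag{3.5}$$
Take $w=z$, $v=p$ and $Q=C_N$, and let $N\to\infty$. We obtain $\|Tp-p\|^2\le0$.

*Step 4: $m_0=p$.* Take $p$ as the origin, so that (3.4) reads $\|m(Q)\|\le\|Q\|_\sigma$. Write $E_n=E_n(p)$ and $\kappa_n=\beta_n(1-\beta_n)$.

Let $Q$ be stochastic. By Step 2, $\|u_n-m(Q)\|\le\|x_n-m(Q)\|$. Combining this with (3.5), for $v=u_n$ and $w=p$, gives
$$\langle x_n,m(Q)\rangle\le\langle Tu_n,m(\zeta Q)\rangle+\tfrac12\big(\|x_n\|^2-\|Tu_n\|^2\big).$$
We also have the identities
$$\langle y_n,m(\psi_nQ)\rangle=\beta_n\langle x_n,m(Q)\rangle+(1-\beta_n)\langle Tu_n,m(\zeta Q)\rangle-\kappa_n\langle x_n-Tu_n,m((1-\zeta)Q)\rangle$$
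and
$$\kappa_n\|(1-\zeta)Q\|_\sigma^2=\|Q\|_\sigma^2-\|\psi_nQ\|_\sigma^2 .$$
Together with (3.2) and Lemma 3.1(i), they yield
$$\langle x_n,m(Q)\rangle\le\langle x_{n+1},m(\psi_nQ)\rangle+K\alpha_n+\tfrac12E_n+E_n^{1/2}\big(\|Q\|_\sigma^2-\|\psi_nQ\|_\sigma^2\big)^{1/2}.$$

Fix $\eta\in\,]0,1[$. Iterate this inequality, starting from $Q=1$, and use Cauchy–Schwarz on the last terms. Whenever $\sum_{n=k+1}^l(\alpha_n+E_n)\le\eta$, we get
$$\langle x_{k+1},m_0\rangle\le\langle x_{l+1},m(\Pi_{k,l})\rangle+K\sqrt\eta, \tag{3.6}$$
with $K$ independent of $\eta$.

By Lemma 3.1(ii), each $I_j$ splits into at most $K/\eta+1$ intervals $[i,l]$ with $\sum_{n=i+1}^l(\alpha_n+E_n)\le\eta$. By (2.2) and dominated convergence,
$$\Big\|\,m\Big(\sum_{k=i}^l\alpha_k\Pi_{k,l}\Big)\Big\|\le\Big\|\sum_{k=i}^l\alpha_k\Pi_{k,l}\Big\|_\sigma\to0$$
as $j\to\infty$, uniformly over these intervals. Multiply (3.6) by $\alpha_k$, sum over $I_j$, and let $j\to\infty$. The result is $\|m_0\|^2\le K\sqrt\eta$. Since $\eta$ is arbitrary, $m_0=p\in F$. □

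**Theorem 3.4.** *Assume (A1), (B0), (R0) and (P). Suppose that one of the following holds:*

(V1) $\lim_I\sum_{n\in I}\bar\alpha_n^2\delta_n^2=0$;

(V2) *$\beta_n=0$ for all $n$, and $\sup_N\sum_{N\le n<2N}\delta_n^2<\infty$;*

(V3) $\liminf\beta_n>0$;

(V4) *$H$ is finite-dimensional.*

*Then the sequences $(x_n)$ and $(u_n)$ in (1.2) converge strongly to the solution $z$ of (1.1).*

*Proof.* We first show that each jump set $D=D_{h,\varepsilon}$ is negligible.

*Case (V1).* Apply (3.3) to the maximal intervals of $\{n\in I:\bar\alpha_n>t\}$, and integrate over $t>0$. This gives
$$\bar\alpha(I\cap D)\le K\Big(\bar\alpha_{\min I}+\sum_{n\in I}|\bar\alpha_{n+1}-\bar\alpha_n|+\sum_{n\in I}\bar\alpha_n\delta_n\bar e_n\Big).$$
The right side tends to zero by Cauchy–Schwarz, and Lemma 2.2 applies.

*Case (V2).* Suppose that $\alpha(I_j\cap(D+s))$ is bounded away from zero for some $s$ and some windows with $\min I_{j+1}>2\max I_j$. By (3.3), the set $\bigcup_jI_j\cap(D+s)$ has boundedly many points in each interval $[N,2N[$. It is therefore a finite union of sequences whose consecutive ratios are at least $4$. One of these sequences, $\Lambda$, satisfies $\limsup_j\alpha(I_j\cap\Lambda)>0$.

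The Riesz product $\mu=\prod_{a\in\Lambda}(1+\cos at)$ is a probability measure without atoms. Its Fourier coefficients are nonnegative, and equal $1/2$ on $\Lambda$ [22, Ch. V, §7]. Thus
$$\tfrac12\alpha(I_j\cap\Lambda)\le\int\Big|\sum_{k\in I_j}\alpha_k\zeta^k\Big|\,d\mu .$$
By Lemma 2.4 and dominated convergence the integral tends to zero, a contradiction.

*Case (V3).* By Lemma 3.1(ii), $(\rho_n)$ is essentially null. Hence so is $(d_n)$.

*Case (V4).* Suppose that $D$ is not negligible. By Lemma 3.1(iii), there are $n_j\in D$, $n_j\to\infty$, with
$$\|x_{n_j+s+1}-Tx_{n_j+s}\|\le1/j\qquad(|s|\le j).$$
Along a subsequence, $x_{n_j+s}\to v_s$ for every $s\in\mathbb Z$, and $Tv_s=v_{s+1}$. Then $T$ maps the compact closure of $\{v_s\}$ onto itself. A surjective nonexpansive self-map of a compact metric space is an isometry [9]. So $d_{n_j+1}-d_{n_j}\to0$, a contradiction.

Now put $\xi=\gamma f(z)-Az$. By Proposition 3.3 and (1.1),
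$$\limsup_I\sum_{k\in I}\alpha_k\langle\xi,x_{k+1}-z\rangle\le0 .$$
Indeed, windows along which this sum exceeds a positive constant would have $\alpha(I)$ bounded away from zero, and Proposition 3.3 would produce $m_0\in F$ with $\langle\xi,m_0-z\rangle>0$.

From (3.1) and the inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$, for large $n$,
$$\|x_{n+1}-z\|^2\le(1-c\alpha_n)\|x_n-z\|^2+2\alpha_n\langle\xi,x_{n+1}-z\rangle .$$
Lemma 2.3 gives $x_n\to z$. Finally, $\|u_n-z\|\le\|x_n-z\|$. □

**Corollary 3.5.** *Assume (A1) and (B0), and suppose that $\sum|\alpha_{n+1}-\alpha_n|<\infty$ or $\alpha_{n+1}/\alpha_n\to1$. If $\alpha_n=o(r_n^2)$, then $x_n\to z$ and $u_n\to z$.*

*Proof.* With $\bar\alpha_n=\alpha_n$, conditions (R0) and (V1) hold. It remains to check (P).

Fix $\zeta\neq1$ on the circle, and put $R_n=P_n(\zeta)-\alpha_n/(1-\zeta)$. Then
$$R_{n+1}=(1-\alpha_n)\psi_nR_n+\alpha_n\beta_n+t_n,\qquad t_n=\frac{\alpha_n-\alpha_{n+1}-\alpha_n^2\psi_n}{1-\zeta}.$$
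Also $|\psi_n|\le1-c'\beta_n$, where $c'=(1-b)|1-\zeta|^2/2$. Given $\varepsilon>0$, as soon as $\alpha_n\le c'\varepsilon$ we have
$$(|R_{n+1}|-\varepsilon)_+\le(1-\alpha_n)(|R_n|-\varepsilon)_++|t_n| .$$
Since $\lim_I\sum_{n\in I}|t_n|=0$, Lemma 2.3 gives $R_n\to0$. □

**Remark 3.6.** Under (B0) and (V3), condition (P) follows from (A1), because $\limsup|\psi_n(\zeta)|<1$. This case contains the theorem of [7] and belongs to the known strongly nonexpansive setting.

Condition (V1) holds if $\sum\delta_n^2<\infty$. Taking $G=0$ and $r_n=1$, we see in particular that, under (A1), condition (P) with $\beta_n=0$ holds exactly when Halpern's iteration converges for all data.

In Corollary 3.5, $o(r_n^2)$ cannot be replaced by $O(r_n^2)$, by [17, Example 5.2].

## 4. Sharpness of the conditions

In this section $\beta_n=0$. We construct an approximate orbit which keeps returning to the direction of the anchor, but loses only a bounded amount of energy in each window.

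It may be pictured as a succession of trains of length one. Each train starts at the origin of a trunk line and turns into a branch. There the equilibrium steps slowly give it a label orthogonal to those of the other trains. It can then be removed without violating nonexpansiveness.

### The common construction

Suppose we are given windows $I_1,I_2,\dots$, in increasing order and disjoint. Put
$$N_j=\#I_j,\qquad I_j'=I_j\setminus\{\max I_j\},\qquad L_1=2,\qquad L_{j+1}=N_j,$$
and assume that $N_j>L_j$. Define the position of a train of age $s$ in the $j$-th window by
$$\tau^{(j)}(0)=0,\qquad\tau^{(j)}(s+1)=\tau^{(j)}(s)+1/L_{\min\{j,\lfloor\tau^{(j)}(s)\rfloor+1\}} .$$
This function is concave and takes every nonnegative integer value. Up to position $j$ it agrees with $\tau^{(j')}$ for all $j'>j$.

For each $j$, suppose we are also given:

- a Euclidean space $X_j$, an orthogonal operator $V_j$ on it, and a unit vector $\omega_j^*=V_j\omega_j^*$;
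- a nonempty set $\Lambda_j$ and disjoint intervals $[a,\hat a]\subset I_j'$, one for each $a\in\Lambda_j$.

The times $k\in[a+1,\hat a]$ form the *run* of $a$. To such a time we attach the position $\tau_k=\tau^{(j)}(k-a-1)$ and two unit vectors $\omega_k,\omega_k'\in X_j$, called labels. We require:

(L1) $\omega_k=\omega_k'=\omega_j^*$ when $\tau_k<j+1$, and $\omega_{k+1}=V_j\omega_k'$ when $k<\hat a$;

(L2) for $k=\hat a$ we have $\tau_k\ge j+1$, and $\omega_k'\perp\omega_l'$ for every other running time $l\in I_j$ with $|\tau_l-\tau_k|<1$.

We work in the separable space
$$H=L^2(0,\infty)\ \oplus\ \bigoplus_{j\ge1}L^2\big((j,\infty);X_j\big)\ \oplus\ \ell_2 .$$
The first summand is the *trunk*, and the middle summands are the *branches*. Let $(\iota_k)$ be the standard basis of the last summand, and let $\chi=\mathbf 1_{(0,1)}$ in the trunk.

For $k\in I_j$, put $J_k=(\tau_k,\tau_k+1)$ if $k$ is a running time, and $J_k=\emptyset$ otherwise. Define
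$$v_k=\big(\mathbf 1_{J_k\cap(0,j)}+\mathbf 1_{(j,j+1)}\big)\ \oplus\ \mathbf 1_{J_k\cap(j,\infty)}\,\omega_k,$$
with the first term in the trunk and the second in branch $j$. Define $v_k'$ in the same way with $\omega_k'$. Then $\|v_k\|^2=\|v_k'\|^2\in\{1,2\}$. Finally, put
$$w_k=v_k+c_k\iota_k,\qquad w_k'=v_k'+c_k\iota_k,\qquad c_k=\Big(4-\|v_k\|^2-\frac{2(k-\min I_j)}{N_j}\Big)^{1/2}.$$
Thus $\|w_k\|\le2$, and
$$\|w_{k+1}\|^2=\|w_k'\|^2-2/N_j\qquad(k\in I_j'). \tag{4.1}$$

**Lemma 4.1.** *There is a nonexpansive $T_0:H\to H$ with $T_00=0$ and $T_0w_k'=w_{k+1}$ for all $k\in\bigcup_jI_j'$. Every $q\in Fix(T_0)$ satisfies $\langle\chi,q\rangle\le0$.*

*Proof.* We claim that, for distinct $k\in I_j'$ and $l\in I_{j'}'$ with $j\le j'$,
$$\langle v_{k+1},v_{l+1}\rangle\ge\langle v_k',v_l'\rangle-1/N_j. \tag{4.2}$$
Two trains moving by the same concave law keep their order, and their distance does not increase.

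*Let $j=j'$.* If both times are running, then
$$\langle v_k',v_l'\rangle=1+(1-|\tau_k-\tau_l|)_+\langle\omega_k',\omega_l'\rangle,$$
because trains can overlap on the trunk only when both labels are $\omega_j^*$. Otherwise the inner product is $1$. The same formula holds without primes.

- Suppose that one of $k,l$ is not running. The old inner product is $1$. The new one is at least $1$, since a train that has just started meets only trains labelled $\omega_j^*$.
- Suppose that both are running and one ends its run. Both inner products equal $1$, by (L2).
- Suppose that both runs continue. Then $V_j$ preserves the inner product of the labels. If both positions are at least $j$, the overlap is unchanged. If one position is below $j$, either the trains overlap neither before nor after the step, or both new positions are below $j+1$. In the latter case all labels equal $\omega_j^*$ and the overlap has not decreased.

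*Let $j<j'$.* Only the trunk contributes, and the inner product is
$$\Phi=|J_k\cap J_l\cap(0,j)|+|J_l\cap(j,j+1)|,$$
with or without primes. There is nothing to prove if $\Phi=0$, so we may assume that $l$ is running and $\tau_l<j+1$.

If $\tau_l\ge j$, the first term vanishes, and the second decreases by at most $1/L_{j+1}=1/N_j$.

If $\tau_l<j$, the second term does not decrease. This settles the claim unless $k$ is running and $\tau_k<j$. In that remaining case, before and after the step both positions lie in $[0,j]$, and
$$\Phi=(1-|\tau_k-\tau_l|)_++(\tau_l+1-j)_+-(\min\{\tau_k,\tau_l\}+1-j)_+ .$$

- If $\tau_l\le\tau_k$, the last two terms cancel, and the first does not decrease.
- If $j-1\le\tau_k<\tau_l$, then $\Phi=1$ before and after the step.
- If $\tau_k<\min\{j-1,\tau_l\}$, the last term vanishes before and after the step, and the other two do not decrease.

This proves (4.2).

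By (4.1) and (4.2), $\|w_{k+1}-w_{l+1}\|\le\|w_k'-w_l'\|$ and $\|w_{k+1}\|\le\|w_k'\|$. The Kirszbraun–Valentine extension theorem [19] now provides $T_0$.

If $T_0q=q$, then $\|w_{k+1}-q\|\le\|w_k'-q\|$. By (4.1),
$$\langle w_k',q\rangle\le\langle w_{k+1},q\rangle+1/N_j .$$
Fix $s$, take $k=\min\Lambda_j+1+s$, and let $j\to\infty$. The position $\tau^{(j)}(s)$ is eventually a constant $\tau(s)$. The vectors $w_k'$ and $w_{k+1}$ converge weakly to $\chi_s$ and $\chi_{s+1}$, where $\chi_s=\mathbf 1_{(\tau(s),\tau(s)+1)}$ in the trunk. So $\langle\chi_s,q\rangle$ is nondecreasing in $s$. Since $\chi_0=\chi$ and $\chi_s\rightharpoonup0$, we conclude that $\langle\chi,q\rangle\le0$. □

**Lemma 4.2.** *Let $W_n:H\to H$ be nonexpansive with $W_n0=0$. Suppose that*
$$\inf_j\alpha(\Lambda_j)>0,\qquad K_0=\sup_j\sum_{k\in I_j'}\|W_kw_k-w_{k+1}\|<\infty .$$
*If $R$ is large enough, no sequence satisfying $x_{n+1}=\alpha_nR\chi+(1-\alpha_n)W_nx_n$ converges strongly to $0$.*

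*Proof.* Suppose that $x_n\to0$. We have
$$x_{k+1}-w_{k+1}=(W_kx_k-W_kw_k)+\alpha_k(R\chi-W_kx_k)+(W_kw_k-w_{k+1}).$$
For large $j$ and $k\in I_j'$, it follows that
$$\|x_{k+1}-w_{k+1}\|^2\le\|x_k-w_k\|^2-2R\alpha_k\langle\chi,w_{k+1}\rangle+o(\alpha_k)+6\|W_kw_k-w_{k+1}\| .$$
The number $\langle\chi,w_{k+1}\rangle$ is always nonnegative, and equals $1$ for $k\in\Lambda_j$. Summing over $I_j'$ gives
$$2R\,\alpha(\Lambda_j)\le9+6K_0+o(1),$$
which is impossible for large $R$. □

### A single bifunction

**Theorem 4.3.** *Assume (A1) and $\beta_n=0$, and let $(\varepsilon_n)$ be nonincreasing in $]0,1]$. Suppose there are windows $I_j$ with $\min I_j\to\infty$, and sets $\Lambda_j\subset I_j$ whose points are at least $g_j$ apart, such that*
$$\inf_j\alpha(\Lambda_j)>0,\qquad\frac{g_j\,\varepsilon_{\max I_j}}{\sqrt{\#I_j}\,\log\#\Lambda_j}\to\infty. \tag{4.3}$$
*Then there are numbers $r_n\in[1,1+\varepsilon_n]$ and data in $\ell_2$ for which (1.2) does not converge strongly to $z$, whatever $x_0$ is. One can take $A=\mathrm{Id}$, $f$ constant, and $G(x,y)=\langle Bx,y-x\rangle$ with $B$ bounded and skew-adjoint.*

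*Proof.* We select a subsequence of the windows inductively and relabel it. When $L_1,\dots,L_j$ have been fixed, (4.3) allows us to choose the next window so that
$$g_j>1+L_1+\dots+L_j+L_j\big((d+1)\nu+1\big), \tag{4.4}$$
where
$$d=\lceil\log_2\#\Lambda_j\rceil,\qquad\nu=\big\lceil2\sqrt{N_j}/\varepsilon_{\max I_j}\big\rceil .$$
Since $\alpha_n\to0$, we may delete the largest point of $\Lambda_j$ and keep the weights $\alpha(\Lambda_j)$ bounded away from zero. Let every run end at the position $j+(d+1)\nu+1$. By (4.4), the intervals $[a,\hat a]$ are disjoint and lie in $I_j'$, and $N_j>L_j$.

*The labels.* Let $X_j=\mathbb R^{L_j}\otimes(\mathbb R^2)^{\otimes d}$, and let $V_j$ permute cyclically the coordinates of the first factor. Let $\omega_j^*$ be the tensor product of $L_j^{-1/2}(1,\dots,1)$ with $d$ copies of $(1,0)$.

Let $B_0$ be a skew operator of norm one on the first factor, such that $e^{-tB_0}$ takes $L_j^{-1/2}(1,\dots,1)$ to $(1,0,\dots,0)$ for some $t\in[0,\pi/2]$. For $1\le i\le d$, let $B_i$ generate the rotations of the $i$-th factor $\mathbb R^2$, with $e^{-(\pi/2)B_i}(1,0)=(0,1)$.

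Assign distinct binary words of length $d$ to the points $a\in\Lambda_j$. There are then angles $t_{a,i}\in[0,\pi/2]$ such that
$$\omega^a=e^{-t_{a,d}B_d}\cdots e^{-t_{a,0}B_0}\omega_j^*$$
is the tensor product of $(1,0,\dots,0)$ with the basis vector encoding the word of $a$. The vectors $V_j^h\omega^a$, for $1\le h\le L_j$ and $a\in\Lambda_j$, are orthonormal.

*The bifunction and the parameters.* For $0\le i\le d$, call the interval
$$\big(j+1+i\nu,\ j+1+(i+1)\nu\big)$$
the $i$-th section of branch $j$. Let $B$ act there pointwise as $N_j^{-1/2}B_i$, and let $B$ vanish on the rest of $H$. Then $G(x,y)=\langle Bx,y-x\rangle$ satisfies (E1)–(E4) on $H\times H$, with $S_r=(\mathrm{Id}+rB)^{-1}$ and $EP(G)=\ker B$.

If $k$ is in the run of $a$, $\tau_k$ is an integer and $J_k$ lies in the $i$-th section, put
$$r_k=1+t_{a,i}\sqrt{N_j}/\nu,\qquad\omega_k'=e^{-(t_{a,i}/\nu)B_i}\omega_k .$$
At all other times put $r_k=1$ and, for running times, $\omega_k'=\omega_k$. Start each run with $\omega_j^*$, and continue by $\omega_{k+1}=V_j\omega_k'$. Then $1\le r_k\le1+\varepsilon_k$, condition (L1) holds, and
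$$w_k'=e^{-(r_k-1)B}w_k .$$

On the branch, integer positions occur every $L_j$ steps, and $V_j^{L_j}=\mathrm{Id}$. So the last $L_j$ labels of the run of $a$ are $V_j^h\omega^a$, $1\le h\le L_j$. This gives (L2).

*The mapping.* Take $T_0$ from Lemma 4.1, and put $T=T_0e^{B}$. Since $e^B$ is orthogonal, $T$ is nonexpansive. Moreover $Te^{-r_kB}w_k=w_{k+1}$ for $k\in I_j'$.

For real $t$ we have $|(1+it)^{-1}-e^{-it}|\le t^2/2$. The branch component of $w_k$ has norm at most one, and $r_k\le2$. Hence
$$\|TS_{r_k}w_k-w_{k+1}\|\le2/N_j\qquad(k\in I_j').$$

Finally, $0\in F\subset Fix(T_0)$. For $A=\mathrm{Id}$, $\gamma=1$ and $f\equiv R\chi$, Lemma 4.1 therefore gives $z=0$. Apply Lemma 4.2 with $W_n=TS_{r_n}$. □

**Theorem 4.4.** *Let $\beta_n=0$, and let $(\varepsilon_n)$ be positive and nonincreasing. The following are equivalent:*

(a) $\varepsilon_n=O(n^{-1/2})$;

(b) *the iteration (1.2) converges strongly to $z$ for all data, all $(\alpha_n)$ satisfying (A1) and (P), and all $(r_n)$ with $\inf r_n>0$ and $|r_{n+1}-r_n|\le\varepsilon_n$.*

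*If (a) fails, the counterexample can be chosen in $\ell_2$ with $\alpha_n>0$ and $1\le r_n\le2$. The same parameters give convergence for all finite-dimensional data.*

*Proof.* Under (a), the sequences $(r_n)$ in (b) satisfy (R0) and (V2). So Theorem 3.4 gives (b).

Suppose that (a) fails. We may assume that $\varepsilon_n\le1$. Let $s(i)$ be the sum of the binary digits of $i$, and put
$$\Lambda_j=\{(2^j+i)g+s(i):0\le i<2^j\},\qquad j\ge1,$$
where $g=g(j)>2j$ is to be chosen. The points of $\Lambda_j$ are at least $g/2$ apart and do not exceed $2^{j+1}g$. Let $I_j$ be the smallest interval containing them.

Take $g=\lfloor n/2^{j+1}\rfloor$, where $n=n(j)$ makes $\sqrt n\,\varepsilon_n$ sufficiently large. In this way we can arrange that the $I_j$ are successive and that the quotient in (4.3) exceeds $j$. Define
$$\alpha_n=2^{-n-2}+\sum_j2^{-j}\mathbf 1_{\Lambda_j}(n).$$
Then (A1) holds, the $I_j$ are windows, and Theorem 4.3 applies. The parameters it provides satisfy $|r_{n+1}-r_n|\le\varepsilon_n$.

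To verify (P), we use Gelfond's product estimate [10]. Fix $\zeta\ne1$ on the circle. By compactness there is $\vartheta<1$ with
$$|1+\zeta\eta|\,|1+\zeta\eta^2|\le4\vartheta\qquad(|\eta|=1),$$
since the value $4$ would force $\zeta=1$. The sum of $\zeta^{ig+s(i)}$ over a dyadic block of $2^t$ indices therefore has modulus
$$\prod_{v<t}\big|1+\zeta\,\zeta^{2^vg}\big|\le2^t\vartheta^{\lfloor t/2\rfloor}.$$
Every interval of indices is a disjoint union of dyadic blocks, with at most two of each size. Thus, for any interval $I$,
$$2^{-j}\Big|\sum_{k\in I\cap\Lambda_j}\zeta^k\Big|\le2^{1-j}\sum_{t\le j}2^t\vartheta^{\lfloor t/2\rfloor}\to0\qquad(j\to\infty).$$
A window meets at most four of the sets $\Lambda_j$, so Lemma 2.4 gives (P). Hence (b) fails.

The last assertion is case (V4) of Theorem 3.4. □

The estimates also give the critical exponent for polynomially sparse anchoring.

**Corollary 4.5.** *Let $c>1$ be a noninteger and let $\kappa\ge0$. Put $\beta_n=0$, $\alpha_{\lfloor k^c\rfloor}=1/(k+1)$ for $k\geq1$, and $\alpha_n=0$ otherwise. Consider the sequences $(r_n)$ with $\inf r_n>0$ and $|r_{n+1}-r_n|=O(n^{-\kappa})$.*

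- *If $1/c+\kappa>1/2$, then (1.2) converges strongly to $z$ for all these sequences and all data.*
- *If $1/c+\kappa<1/2$, then it fails to do so for some such sequence and some data.*

*Proof.* For every $\zeta\neq1$ on the circle, $N^{-1}\sum_{k\le N}\zeta^{\lfloor k^c\rfloor}\to0$; see [6]. A window beginning at a large $N$ lies in $[N,KN]$. Partial summation and Lemma 2.4 give (P).

With $\bar\alpha_n=\sup_{k\ge n}\alpha_k\le n^{-1/c}$, the sum in (V1) is $O(N^{1-2/c-2\kappa})$. This proves the first assertion.

For the second, apply Theorem 4.3 with $\varepsilon_n=(n+1)^{-\kappa}$ and $\Lambda_j=\{\lfloor k^c\rfloor:2^j\le k<2^{j+1}\}$. The quotient in (4.3) has order $j^{-1}2^{jc(1/2-1/c-\kappa)}$. □

### Variable equilibrium steps

We now replace $S_{r_n}$ in (1.2) by arbitrary firmly nonexpansive mappings $S_n:H\to H$, for instance resolvents of bifunctions $G_n$. Put $Z=\bigcap_nFix(S_n)$ and $F=Fix(T)\cap Z$, and assume $F\ne\emptyset$. We impose the demiclosedness condition familiar from the theory of strongly nonexpansive sequences:

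(Z) if $n_j\to\infty$, $v_j\rightharpoonup v$ and $v_j-S_{n_j}v_j\to0$, then $v\in Z$.

For a finite set $\Lambda=\{a_1<\dots<a_m\}$, put
$$\operatorname{cost}(\Lambda)=\sum_{i<m}\frac1{a_{i+1}-a_i}.$$

**Theorem 4.6.** *Assume (A1) and $\beta_n=0$. The iteration with $u_n=S_nx_n$ converges strongly to $z$ for all such data if and only if (P) holds and*

(T) *for every $M>0$,* $\ \displaystyle\lim_I\ \max\{\alpha(\Lambda):\Lambda\subset I,\ \operatorname{cost}(\Lambda)\le M\}=0$.

*Proof. Sufficiency.* Lemma 3.1 remains valid, apart from the assertion on $e_n/r_n$. Lemma 3.2 holds with $\delta_n=1$, since (2.1) with coefficient $1$ is just the triangle inequality.

Only Step 2 of Proposition 3.3 has to be changed. Given $y\in H$ and $\varepsilon>0$, condition (Z) provides $\eta>0$ such that
$$\langle y,x_n\rangle\le\sup_{q\in Z}\langle y,q\rangle+\varepsilon$$
for all large $n$ with $e_n\le\eta$. Since $(e_n)$ is essentially null, $\langle y,m_s\rangle\le\sup_{q\in Z}\langle y,q\rangle$. By separation, $m_s\in Z$.

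Let $D$ be a jump set, and fix an integer $m\ge2K$, with $K$ as in (3.3). A window $J$ containing $m$ points of $D$ has $\sum_{n\in J}\bar e_n\ge1$. By Cauchy–Schwarz,
$$1/\#J\le\sum_{n\in J}\bar e_n^{\,2}.$$
Taking every $m$-th point therefore splits $D\cap I$ into $m$ sets of cost at most $K$. Up to $|s|$ points, $I\cap(D+s)$ is likewise a union of $m$ sets of cost at most $K$. By (T), $D$ is negligible. The proof now ends as for Theorem 3.4.

*Necessity.* Condition (P) is necessary, as one sees with $S_n=\mathrm{Id}$. Suppose that (T) fails. Then there are $M,\eta>0$ and arbitrarily late windows containing sets of cost at most $M$ and weight at least $\eta$.

We choose $I_j$ and $\Lambda_j$ inductively among these. Given $L_1,\dots,L_j$, let
$$s_j=L_1+\dots+L_j+L_j,$$
which is the age at which a train reaches position $j+1$. Write $g_a$ for the distance from $a$ to the next point of the given set. Delete the last point, and all points with $g_a\le2(s_j+L_j)$. At most $1+2M(s_j+L_j)$ points are deleted. If $I_j$ is late enough, the remaining set $\Lambda_j$ has weight at least $\eta/2$, and $N_j>L_j$. Put
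$$\nu_a=\lfloor g_a/2\rfloor,\qquad\hat a=a+s_j+\nu_a+L_j<a+g_a .$$

Let $X_j=\mathbb R\omega_j^*\oplus\bigoplus_{a\in\Lambda_j}\mathbb R^{L_j}$. The operator $V_j$ fixes $\omega_j^*$ and permutes cyclically the coordinates in each other summand. Let $\omega^a$ be the first basis vector of the summand indexed by $a$.

In the run of $a$, at each of the ages $s=s_j,\dots,s_j+\nu_a-1$, obtain $\omega_k'$ from $\omega_k$ by rotating through the angle $\phi_a=\pi/(2\nu_a)$ from $\omega_j^*$ towards $V_j^s\omega^a$. At the other ages put $\omega_k'=\omega_k$. As before, start with $\omega_j^*$ and put $\omega_{k+1}=V_j\omega_k'$.

The last $L_j$ labels of this run form an orthonormal basis of the summand indexed by $a$. They are orthogonal to every label of every other run. So (L1) and (L2) hold.

Define $S_k$ as follows.

- It is the identity on the trunk and on $\ell_2$.
- It is zero on every branch $j$ with $k\notin I_j$.
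- If $k\in I_j$ is not a rotation time, it is the identity on branch $j$.
- If $k\in I_j$ is a rotation time, it acts pointwise on branch $j$ as $\cos\phi_a$ times the rotation on the plane concerned, and as the identity on the orthogonal complement of that plane.

The last operator is the resolvent of a skew operator, so every $S_k$ is firmly nonexpansive. The set $Z$ is the sum of the trunk and $\ell_2$. Condition (Z) holds because each fixed branch is eventually annihilated.

Take $T=T_0$ from Lemma 4.1. Then
$$\sum_{k\in I_j'}\|TS_kw_k-w_{k+1}\|\le\sum_{a\in\Lambda_j}\nu_a(1-\cos\phi_a)\le\frac{\pi^2}8\sum_{a\in\Lambda_j}\frac1{\nu_a}\le4M .$$
For $A=\mathrm{Id}$, $\gamma=1$ and $f\equiv R\chi$, we again have $z=0$. Lemma 4.2 shows that the iteration does not converge strongly to $z$ when $R$ is large. □

**Remark 4.7.** Resolvents of one bifunction with $\inf r_n>0$ satisfy (Z). So (A1), (P) and (T) suffice for the method of [18, 15], whatever the variation of $r_n$. We have not proved that (T) is necessary in this narrower setting. For evenly spaced anchors, Theorem 4.3 leaves a logarithmic gap, and the case of equality in Corollary 4.5 is not decided here.
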